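# Predicting Non-Deterministic Strings with a Predictor for Deterministic Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much harder it is to learn efficiently from a source which sometimes guesses than from one which never does. Our learners are polynomial-size circuits, and they must succeed on every source, from a single run. Suppose that strings generated deterministically by $k$-bit programs can be predicted with about $k^\alpha$ mistakes. We show that if $\alpha<2$, then non-deterministically generated strings can be predicted after about $k^{1/(2-\alpha)}$ rounds. For sources with $w$ bits of memory, about $k(k+w)^{\alpha-1}$ rounds suffice, whatever $\alpha$ is. An oracle construction shows that both bounds, and the threshold $\alpha=2$, are optimal for black-box reductions. For linear mistake bounds nothing is lost: Solomonoff's bound for arbitrary randomized programs can be attained efficiently to within a factor $\rho$ if and only if the optimal bound for deterministic programs can be attained efficiently to within the same factor.

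**Keywords.** Prediction, mistake bounds, time-bounded Kolmogorov complexity, Solomonoff induction, pseudoentropy

## 1. Introduction

Consider the native speaker of Koppel (1991). We put potential sentences to him in a fixed order and he tells us which are grammatical. Sometimes he does not know, and then he tosses a coin and reports the outcome as though he did. Before each question we must say whether he will answer yes from knowledge, answer no from knowledge, or guess. Koppel showed that this can be learned in the limit by an exhaustive search. He described the problem as much harder than that of learning from a native who never guesses.

If computation is free, the two problems cost about the same. Let the native's knowledge be given by a program of $k$ bits. A majority vote over programs learns from a native who never guesses with $O(k)$ mistakes (Barzdin & Freivalds, 1972; Littlestone, 1988). The mixture of Solomonoff (1978), suitably rounded, does the same for a native who guesses.

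Now require the learner to be efficient. We cannot expect to settle either problem outright: both are easy if P = NP, and both are intractable if one-way functions exist (Håstad, Impagliazzo, Levin, & Luby, 1999). We can ask, however, whether a solution of the deterministic problem would yield a solution of the other. Treating the coin tosses as part of the program is of no help, since the program then becomes about as long as the string to be predicted.

An illustration suggests the answer. Suppose that there are natives with $k$-bit programs who guess $w$ times and then give $w$ answers from knowledge, and that to an efficient observer all $2w$ answers look like coin tosses. Line up $w/k$ of them. Give the first one $w$ random bits to use as his guesses. Let the second use the known answers of the first as *his* guesses, and so on. Everything that is said is determined by $2w$ bits, namely the programs and the first guesses. Yet it contains $w^2/k$ bits which look random. If deterministic programs of length $2w$ can be predicted with $O(w^\alpha)$ mistakes, then $w^2/k=O(w^\alpha)$. For $\alpha<2$ this says that $w=O(k^{1/(2-\alpha)})$. For $\alpha\ge2$ it says nothing.

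A native who is hard to learn need not look like a coin. We will show that the calculation nevertheless gives the right answer for all natives, and that no black-box argument gives a better one. The same method handles sources with hidden variables, whose coins never appear in the output.

The closest earlier work is that of Hirahara and Nanashima (2025). They extrapolate the output of every randomized machine in polynomial time, assuming that time-bounded Kolmogorov complexity can be efficiently approximated to within a small additive error. A learner with $k^\alpha$ mistakes supplies far coarser information. It is only guaranteed to notice that a string is simple when the complexity is below about the $\alpha$th root of the length. On the other hand, their algorithm is uniform and our learners are circuits, so our results do not subsume theirs.

When the source is drawn from a samplable distribution, prediction is governed by one-way functions (Impagliazzo & Levin, 1990; Hirahara & Nanashima, 2023). In the worst case there may be no way to manufacture hard natives. Each one has to be written into the program, and this is the origin of the exponent above. Pseudorandom distributions which need not be samplable were used by Oliveira and Santhanam (2017) to characterize learning with membership queries. Goldberg, Nanashima and Oliveira (2026) survey the area.

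The article is organized as follows. We first define sources and efficient learning. We then show that if a class of sources cannot be learned, some mixture of them appears more random than it is. From this we build the line of natives and prove the main theorems. Finally we work through an example which shows that the bounds are sharp.

## 2. Formalizing the problem

Strings are binary and logarithms are to base 2. We write $|y|$ for the length of $y$, $y_i$ for its $i$th bit, and $y^i$ for its first $i$ bits. Programs run on a fixed universal machine, which simulates any other machine with a constant addition to the program length and a polynomial slowdown.

Following Koppel, a *non-deterministic bit generator* (NDBG) is a function $f$ from strings to $\{0,1,c\}$. After the string $x$ has been produced, the next bit is $f(x)$, unless $f(x)=c$, in which case it is a fair coin toss. We call $f(x)$ the *computed response*. If $f$ never takes the value $c$, it is a *deterministic bit generator* (DBG).

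**Definition.** Run a program $z$ for $t$ steps and pad its output with zeros to length $t$. If $z$ uses no coins, the result is the string *generated by $z$ in time $t$*. If $z$ may toss coins, we call it a *randomized program*, and the result is a random string.

Up to a constant in the program length and a polynomial in the time, the strings generated without coins are those produced by time-bounded DBGs. For the other case we want to keep track of memory and coins.

**Definition.** Let $1\le k,w,r\le t$. A *$(k,t,w,r)$-source* is a program of fewer than $k$ bits, used as follows. There is a state of $w$ bits, initially all zero. In each round the program receives the state and $r$ fresh fair coins, and within $t$ steps it returns a new state and one output bit. If it fails to do so, both are taken to be zero. Only the output bits are observed.

With padding, such a program occupies exactly $k$ bits. Let us consider some examples.

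1. Let an NDBG be computed by a $k$-bit program in $t$ steps. For its first $n\le t$ rounds it is a $(k+O(1),\,t^{O(1)},\,n,\,1)$-source. The state encodes the string produced so far.
2. An NDBG which keeps only a $w$-bit summary of the past is a source with memory $w$ and $r=1$, however long it runs.
3. A randomized program $z$ run for $t$ steps is a $(|z|+O(1),\,t^{O(1)},\,t,\,t)$-source. It computes its whole output in the first round, stores it, and releases one bit per round.

## 3. Learning

**Definition.** A *learner* is a randomized circuit which maps the string seen so far to $0$, $1$ or $c$. It makes a *mistake* when its answer differs from the computed response. A *forecaster* is a circuit $Q$ which maps the string seen so far to a rational number in $(0,1)$, its probability that the next bit is 1. A family of learners or forecasters, one for each time bound $t$, is *efficient* if its size is $t^{O(1)}$.

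Thus an efficient learner knows a bound on the native's time, as Koppel's does. It may also carry polynomially many bits of advice, which depend on $t$ but not on the native. Mistakes are counted in expectation, and our statements concern all sufficiently large $t$.

**Definition.** DBGs are *learnable with exponent* $\alpha\ge1$ if there are a constant $\kappa$ and an efficient learner $(A_t)$ such that, for every $z$, the learner $A_t$ makes at most $\kappa(|z|+\log t)^\alpha$ mistakes on the string generated by $z$ in time $t$.

The *loss* of a forecaster in a round is $\log(1/p)$, where $p$ is the probability it gave to the bit that occurred.

**Definition.** The *regret* of a forecaster in the first $n$ rounds of a source is its expected total loss in those rounds, minus the Shannon entropy of the first $n$ output bits.

By the chain rule, regret is the expected sum of the Kullback–Leibler divergences of the forecasts from the true conditional probabilities. So it is non-negative, and it does not decrease with $n$.

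Any $m$ forecasters can be *mixed*, by averaging the probabilities which they assign to each string. The mixture has size polynomial in $m$ and in their sizes. On every string its total loss exceeds that of the best of them by at most $\log m$.

Small regret is enough to tell knowledge from guessing, even when the coin is biased.

**Theorem 1.** *Suppose that every conditional probability of a source is $0$, $1$, or in $[\beta,1-\beta]$, and call the computed response $c$ in the last case. Then a forecaster with regret $R$ yields a learner with at most $4R/\beta$ mistakes. For an NDBG this is $8R$.*

*Proof.* Answer 0 if the forecast is below $\beta/2$, answer 1 if it is above $1-\beta/2$, and otherwise answer $c$. A mistake on a known bit contributes divergence at least $-\log(1-\beta/2)\ge\beta/4$. A mistake on a guess contributes at least the divergence of a forecast $\beta/2$ from a true probability $\beta$. This is at least $(\beta\ln2-\beta/2)\log e\ge\beta/4$. QED

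From now on we need only construct forecasters.

## 4. Apparent randomness

Fix $n$ and a finite set of sources. Given a distribution $P$ on this set, draw a source from $P$ and run it for $n$ rounds. We call the output $Y$ an *episode*. Choose $I$ uniformly from $\{1,\dots,n\}$ and put
$$X=Y^{I-1},\qquad B=Y_I .$$
Let $h_P$ be $1/n$ times the entropy of $Y$ given the source. This is the true randomness per round.

A *test of size $s$* is a function from strings of length less than $n$ to $\{-1,0,1\}$ which is computed by a circuit of size at most $s$. We write $H_2$ for the binary entropy function.

The next theorem says that whatever regret a small forecaster cannot avoid shows up as extra randomness. It combines the characterization of pseudoentropy of Vadhan and Zheng (2012) with a minimax over sources. We give a direct proof of the form we need.

**Theorem 2.** *For every $s$ and every $\varepsilon\in(0,1)$ there are a number $v\ge0$, a forecaster $Q$ of size polynomial in $s$, $n$ and $1/\varepsilon$, a distribution $P$, and a function $q$ from strings to $(0,1)$, such that*

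*(i) $Q$ has regret at most $(v+\varepsilon)n$ in the first $n$ rounds of every source in the set;*

*(ii) $|\mathbb E[(q(X)-B)\varphi(X)]|\le\varepsilon$ for every test $\varphi$ of size $s$;*

*(iii) $\mathbb E\,H_2(q(X))=h_P+v$.*

*Proof.* Let $\omega$ assign a real weight to each of the finitely many tests, and put
$$g=\sum_\varphi\omega_\varphi\varphi,\qquad q=\frac{2^g}{1+2^g},\qquad \|\omega\|=\sum_\varphi|\omega_\varphi| .$$
The loss of the forecast $q$ on a bit $B$ is $\log(1+2^g)-Bg$. This is convex in $g$, with derivative $q-B$. Define
$$\Psi(\omega,P)=\mathbb E\big[\log(1+2^{g(X)})-Bg(X)\big]-h_P+\varepsilon\|\omega\| .$$
The first two terms together are the average regret per round. Hence $\Psi(\omega,P)\ge\varepsilon\|\omega\|$, while $\Psi(0,P)\le1$.

The function $\Psi$ is continuous, convex in $\omega$ and linear in $P$. By the minimax theorem it has a saddle point $(\omega,P)$ when $\omega$ is restricted to $\|\omega\|\le2/\varepsilon$. Let $v$ be its value. The two inequalities just noted give $\|\omega\|\le1/\varepsilon$, so $\omega$ is an interior minimum of $\Psi(\cdot,P)$.

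Varying the single weight $\omega_\varphi$ in either direction gives (ii). Rescaling all of $\omega$ gives
$$\mathbb E[(q(X)-B)g(X)]+\varepsilon\|\omega\|=0 .$$
Since $H_2(q)=\log(1+2^g)-qg$, this is (iii).

Since $P$ maximizes $\Psi(\omega,\cdot)$, the forecasts $q$ have regret at most $vn$ on every source. It remains to approximate $q$ by a small circuit, which we do by sampling (cf. Lipton & Young, 1994). The case $\omega=0$ is trivial. Otherwise draw $m=\lceil8(n+1)/\varepsilon^4\rceil$ tests independently, with probabilities proportional to $|\omega_\varphi|$, and average the functions $\|\omega\|\operatorname{sign}(\omega_\varphi)\varphi$. By Hoeffding's inequality and a union bound, some such average is within $\varepsilon/2$ of $g$ on all strings of length less than $n$. Using it changes each loss by at most $\varepsilon/2$.

The average takes at most $2m+1$ values, all in $[-1/\varepsilon,1/\varepsilon]$. A table of rationals with $O(1/\varepsilon)$ digits therefore supplies the forecasts, at a further cost of at most $\varepsilon/2$ per round. This proves (i). QED

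Note that nothing is claimed about the cost of sampling from $P$.

## 5. The reduction

We can now state our results.

**Main Theorem.** *Suppose that DBGs are learnable with exponent $\alpha$. Then there is a constant $C$ for which the following hold.*

*(i) There is an efficient forecaster whose regret in the first $n$ rounds of any $(k,t,w,r)$-source is at most $\delta n$, whenever $0<\delta\le1$ and*
$$t\ \ge\ n\ \ge\ k\,(k+w)^{\alpha-1}\left(\frac{r\log t}{\delta}\right)^{C}.$$

*(ii) If $\alpha<2$, there is an efficient learner which makes at most $\delta n$ mistakes in the first $n$ rounds of any NDBG computed by a $k$-bit program in $t$ steps, whenever $0<\delta\le1$ and*
$$t\ \ge\ n\ \ge\ k^{1/(2-\alpha)}\left(\frac{\log t}{\delta}\right)^{C}.$$

Without any limit on computation, a randomized learner can achieve $|z|/2+O(\log t)$ mistakes on deterministic programs, and Solomonoff's mixture achieves regret $|z|+O(\log t)$ on randomized ones. The next theorem says that efficiency costs the same factor in both cases. It places no restriction on memory or on hidden coins.

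**Equivalence Theorem.** *For every constant $\rho\ge1$ the following are equivalent.*

*(i) Some efficient learner makes at most $\rho|z|/2+O(\log t)$ mistakes on the string generated by any program $z$ in time $t$.*

*(ii) Some efficient forecaster has regret at most $\rho|z|+O(\log t)$ on any randomized program $z$ run for $t$ steps.*

In particular, by Theorem 1, if DBGs can be learned efficiently with $O(k+\log t)$ mistakes in all, then so can NDBGs.

Both theorems follow from one unconditional statement. It says that if regret $\delta n$ cannot be avoided, then every $k$ bits of a deterministic program can be made to yield about $\delta n$ unpredictable bits.

**Theorem 3.** *There is a constant $C_0$ with the following property. Let $k\le n\le t$ and $w,r\le t$. Let $0<8\gamma\le\delta\le1$ and $T\ge\max(t,1/\gamma)$, and put*
$$\Lambda=(k+w)\left(\frac{r\log T}{\gamma}\right)^{C_0}.$$
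*Then at least one of the following holds.*

*(a) Some forecaster of size at most $T^{C_0}$ has regret at most $\delta n$ in the first $n$ rounds of every $(k,t,w,r)$-source.*

*(b) For every learner $A$ of size at most $T$ and every $M\le T$, there is a string of length $M$ on which $A$ makes at least $M/2-1$ mistakes, and which is printed in $(tM\gamma^{-1}\log T)^{C_0}$ steps by a deterministic program of length at most*
$$\frac{kM}{(\delta-7\gamma)n}+\Lambda .$$

*Proof of Main Theorem from Theorem 3.* First fix $k,w,r,n$ and $\delta\ge1/t$. Put
$$\gamma=\delta/8,\qquad T=t^{C_2},\qquad M=\lceil2\kappa(3\Lambda)^\alpha\rceil+3 .$$
Whatever the constant $C_2$ is, $\log T\le t$ for large $t$. So the running time in (b) is at most $t'=t^{C_1}$, where $C_1$ does not depend on $C_2$. Choose $C_2$ so that $T$ exceeds both $t'$ and the size of $A_{t'}$. Then $T$ also exceeds $M$ and $1/\gamma$.

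Suppose that $n\ge kM/(\gamma\Lambda)$. Then the program in (b) has length at most $2\Lambda$. Also $\log t'\le\Lambda$. So $A_{t'}$ makes at most $\kappa(3\Lambda)^\alpha<M/2-1$ mistakes on its output. Thus (b) fails and (a) holds. Since $M/\Lambda=O(\Lambda^{\alpha-1})$, our supposition follows from the bound on $n$ in (i) when $C$ is large.

To obtain one forecaster for each $t$, extend each of these forecasters by the value $1/2$ after round $n$. Then mix them over all admissible $k,w,r,n$ and all $\delta\ge1/t$ which are powers of $1/2$. This costs at most $5\log t$. For a general $\delta$, use the power of $1/2$ in $(\delta/4,\delta/2]$ and enlarge $C$, so that also $5\log t\le\delta n/2$. This proves (i).

For (ii), regard the NDBG as a source with $w=n$ and $r=1$, as in Section 2. The condition in (i), with $\delta/8$ in place of $\delta$, then follows from $n^{2-\alpha}\ge k(\delta^{-1}\log t)^{C'}$ for a suitable constant $C'$. Now apply Theorem 1. QED

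*Proof of Equivalence Theorem from Theorem 3.* Assume (i). Regard randomized programs as sources with $n=w=r=t$ and $k=|z|+O(1)$. For each $k$ we find a forecaster with regret at most $\rho k+2$. If $\rho k+2\ge t$, the constant forecast $1/2$ will do. Otherwise put
$$\delta=(\rho k+2)/t,\qquad \gamma=1/(8t),\qquad M=\lceil t^2\Lambda\rceil,$$
and choose $T=t^{O(1)}$ as in the preceding proof. Since $(\delta-7\gamma)n\ge\rho k+1$, alternative (b) would give
$$\frac M2-1\ \le\ \frac\rho2\left(\frac{kM}{\rho k+1}+\Lambda\right)+O(\log T).$$
Hence $M=O((\rho k+1)\Lambda)=O(t\Lambda)$, which is false for large $t$. So (a) holds. Mixing the at most $t$ forecasters obtained in this way gives (ii).

Conversely, assume (ii). We use a familiar conversion (cf. Vovk, 1990). On the forecast $Q$, answer 1 with probability $\min\{1,\frac12\log\frac1{1-Q}\}$, and otherwise answer 0. Since $\frac12\log\frac1Q+\frac12\log\frac1{1-Q}\ge1$, the probability of a mistake is at most half the loss, whichever bit occurs. On a deterministic string, total loss equals regret. Computing the probability to within $1/t$ adds at most one mistake. QED

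It remains to prove Theorem 3. We use the following form of the Leftover Hash Lemma (Håstad et al., 1999).

*Let $V$ be a random string of fixed length, and let $W$ be a discrete random variable. Let $E$ be an independent, uniformly random Toeplitz matrix over $GF(2)$ with $m$ rows. Suppose that $-\log\Pr[V\mid W]\ge m+\Delta$ at the sampled values, except with probability $p$. Then $(E,W,EV)$ is within statistical distance $p+2^{-\Delta/2}$ of $(E,W,\text{a uniform string})$.*

A Toeplitz matrix is specified by its first row and column.

The construction borrows two ideas. Shifting sequences at random and hashing them column by column is due to Haitner, Reingold and Vadhan (2013). Recovering the coins of a computation with small memory is due to Nisan and Zuckerman (1996). We combine them so that the sources are paid for once per episode and nearly all the coins are recovered.

**Parameters.** Apply Theorem 2 to the set of all $(k,t,w,r)$-sources, where $1/\varepsilon$ and $s$ are fixed powers of $T$, chosen at the end. In particular $\varepsilon\le\gamma$. Write $h=h_P$. If $v+\varepsilon\le\delta$, then (a) holds. So assume that $v\ge\delta-\gamma\ge7\gamma$. Put
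$$\ell=\lceil w/\gamma\rceil,\qquad N=\lceil6(r/\gamma)^2\log(2/\varepsilon)\rceil,\qquad a=N\ell r,$$
$$m_1=\lfloor N(h+v-2\gamma)\rfloor,\qquad m_2=\lfloor N\ell(r-h-3\gamma)\rfloor,\qquad b=\ell m_1+m_2-a .$$
Theorem 2(iii) gives $h+v\le1\le r$, so $1\le m_1\le N$ and $1\le m_2\le a$. Moreover
$$a\ \ge\ b\ \ge\ N\ell(v-5\gamma)-\ell-1\ \ge\ N\ell(\delta-7\gamma),\qquad\text{and so}\qquad a/b\le r/\gamma. \tag{1}$$

**Rows.** Draw sources $G_1,G_2,\dots$ independently from $P$. Run them one after another, each for $n$ rounds from the zero state. Discard the first $o$ rounds, where the *offset* $o$ is uniform in $\{0,\dots,n-1\}$. What remains is a *row*.

The *key* of a row consists of the offset, the state reached after the discarded rounds, and as many of the sources as are needed. Given its key, the row is a deterministic function of the coins of its remaining rounds.

**Stages.** A *stage* runs $N$ independent rows side by side. The $N$ bits produced in one round form a *column*, and $\ell$ consecutive rounds form a *block*. The key of the stage consists of the keys of its rows and two random Toeplitz matrices $E_1,E_2$, with $m_1$ and $m_2$ rows respectively.

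For each block the stage reads $a$ bits of input and uses them as the coins. It outputs $E_1$ times each of the $\ell$ columns, and $E_2$ times the $a$ coins. Thus it turns every $a$ bits into $a+b$ bits.

*Claim.* Run a stage with a random key on $L=Ja$ uniform bits. No circuit of size $T'$ distinguishes its output from a uniform string with advantage greater than $3L\varepsilon$, provided that $s$ is at least a certain fixed polynomial in $T'$, $L$ and $n$.

*Proof of Claim.* We first replace the hashed coins by uniform bits, and then the hashed columns.

Let $W$ consist of all the offsets and sources, all the bits of all the rows, and the states of all the rows at all block boundaries. Consider one row and one block. Let $Z$ be the offset and sources of the row, let $\sigma,\sigma'$ be its states at the two ends of the block, and let $Y'$ be its $\ell$ bits in the block.

Given $W$, the coins of this row in this block are uniform on the set of coin strings which lead from $\sigma$ to $\sigma'$ while producing $Y'$. They are also conditionally independent of all the other input coins. Let $\xi\in[0,\ell r]$ be the logarithm of the size of this set. Writing $H$ for Shannon entropy, we have
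$$\mathbb E\,\xi=\ell r-H(\sigma',Y'\mid Z,\sigma)\ \ge\ \ell r-w-H(Y'\mid Z,\sigma).$$
Given $Z$ and $\sigma$, the string $Y'$ is independent of all earlier bits of the row, including the discarded ones. Therefore
$$H(Y'\mid Z,\sigma)\le H(Y'\mid Z,\text{earlier bits})=\ell h .$$
The equality follows from the chain rule, because in each column the position within the current episode is uniform and the current source is an independent draw from $P$. Thus $\mathbb E\,\xi\ge\ell(r-h-\gamma)$.

The rows are independent. By Hoeffding's inequality, the sum of $\xi$ over the $N$ rows is at least $N\ell(r-h-2\gamma)\ge m_2+\gamma N$, except with probability $e^{-2N\gamma^2/r^2}\le\varepsilon/2$. Also $2^{-\gamma N/2}\le\varepsilon/2$. Apply the Leftover Hash Lemma to the coins of this block, conditioning on $W$ and on the coins of the other blocks. Their hash can be replaced by uniform bits at a cost of $\varepsilon$. Doing this for every block costs $J\varepsilon$.

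Next we replace the hashed columns, from the last to the first. Suppose that those after column $j$ have been replaced. For row $u$, let $B_u$ be its bit in column $j$. Let $X_u$ be the preceding part of the current episode, including any discarded bits. Because of the random offset, $(X_u,B_u)$ is distributed as the pair $(X,B)$ of Section 4. The first $j-1$ bits of the row can be generated as the last $j-1$ bits of $R_uX_u$, where $R_u$ is a concatenation of $j$ fresh episodes, independent of $(X_u,B_u)$.

For $u=1,\dots,N$ in turn, replace $B_u$ by a bit $B_u^*$ which, given $X_u$, equals 1 with probability $q(X_u)$. In step $u$, fix $R_u$, the other rows, the matrix $E_1$, the uniform bits and the distinguisher's own coins. All of these are independent of $(X_u,B_u,B_u^*)$. The distinguisher's verdict becomes a Boolean function $\psi$ of $X_u$ and one bit. The function $\varphi(x)=\psi(x,1)-\psi(x,0)$ is a test of size polynomial in $T'$, $L$ and $n$. The replacement changes the acceptance probability by
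$$\mathbb E[(q(X)-B)\varphi(X)],$$
which is at most $\varepsilon$ in absolute value, by Theorem 2(ii).

After these $N$ steps, condition on all the $R_u$ and $X_u$. The negative logarithm of the conditional probability of the new column is a sum of $N$ terms, one for each row. Unconditionally these terms are independent and non-negative. Each has mean $h+v$, by Theorem 2(iii), and second moment at most $2\max_{0<p\le1}p\log^2p<3$.

The exponential moment bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, shows that the sum is at least $N(h+v-\gamma)\ge m_1+\gamma N$, except with probability $e^{-N\gamma^2/6}\le\varepsilon/2$. The earlier columns are determined by the $R_u$ and $X_u$. So the Leftover Hash Lemma replaces the hash of column $j$ by uniform bits at a cost of $\varepsilon$.

The total cost is $J\varepsilon+J\ell(N+1)\varepsilon\le3L\varepsilon$. This proves the Claim.

**The line of natives.** Take $d=\lceil(1+a/b)\ln T\rceil$ stages with independent keys. Define lengths backwards by
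$$L_d=M,\qquad J_i=\lceil L_i/(a+b)\rceil,\qquad L_{i-1}=aJ_i .$$
Let $D_0$ be a uniform string of length $L_0$. Let $D_i$ be the first $L_i$ bits of the output of stage $i$ on input $D_{i-1}$. Since $L_{i-1}\le\frac a{a+b}L_i+a$, we have
$$L_i\le\Big(\frac a{a+b}\Big)^{d-i}M+a\Big(1+\frac ab\Big).$$
Consequently
$$L_0\le1+a\Big(1+\frac ab\Big),\qquad \sum_{i=1}^dJ_i\le\frac Mb+d\Big(1+\frac ab\Big). \tag{2}$$

Consider a distinguisher of size $O(T)$ applied to $D_d$. Replace $D_1,D_2,\dots,D_d$ in turn by uniform strings. At step $i$, fix the keys of the later stages and regard those stages as part of the distinguisher. The Claim bounds the total change in acceptance probability by $3\varepsilon\sum_iL_{i-1}$.

By (1), this is at most $\varepsilon\log(2/\varepsilon)\,T^{O(1)}$, with an absolute constant in the exponent. Choose $1/\varepsilon$ to be a power of $T$ which makes it at most $1/T$. All the circuits involved then have size bounded by a fixed power of $T$, whatever $h$ and $v$ may be. We choose $s$ accordingly.

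At any given position of a uniform string, the learner $A$ errs with probability at least $1/2$. So at each position of $D_d$ it errs with probability at least $1/2-1/T$. Hence, for some fixed choice of $D_0$ and of the keys, $A$ makes at least $M/2-1$ mistakes on $D_d$.

It remains to describe this string. A row of stage $i$ meets at most $J_i\ell/n+2$ episodes. By (1), (2) and $k\le n$, the sources in all the keys occupy at most
$$kN\sum_{i=1}^d\Big(\frac{J_i\ell}n+2\Big)\ \le\ \frac{kM}{(\delta-7\gamma)n}+Nd\Big(\ell\Big(1+\frac ab\Big)+2k\Big)$$
bits. The offsets and initial states take $O(Nd(w+\log n))$ bits, the matrices take $O(da)$, and $D_0$ takes $L_0$. The numerical parameters and a fixed interpreter take $O(\log T)$.

Each of $N$, $d$, $a/b$, $\ell/w$ and $a/w$ is bounded by a fixed power of $\gamma^{-1}r\log T$. So everything except the leading term totals at most $\Lambda$, when $C_0$ is large. Running the stages takes time polynomial in $t$, $M$, $1/\gamma$ and $\log T$. This is (b). QED

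## 6. An example

The proofs above treat both the sources and the given learner as black boxes. They remain valid if all programs may call an oracle $O$, while learners, forecasters and tests may call both $O$ and a second oracle $O^*$. We now show that in this setting the illustration in the introduction is the worst case. Oracles may return strings, and the size of a circuit counts its wires.

**Theorem 4.** *Let $\alpha\ge1$. Take any infinite sequence of triples $(k,w,n)$ of positive integers such that*
$$k\le w,\qquad 2w\text{ divides }n,\qquad n\le kw^{\alpha-1},\qquad k/\log n\to\infty .$$
*There are oracles $O$ and $O^*$ with the following properties.*

*(i) A learner which calls $O^*$ once per round makes $O(|z|^\alpha+1)$ mistakes on the string generated in time $t$ by any program $z$ with oracle $O$.*

*(ii) For infinitely many of the triples, any given efficient learner with both oracles makes at least $n/16$ mistakes in the first $n$ rounds of some NDBG with oracle $O$, program length $O(k)$, memory $O(w)$ and time $n^{O(1)}$.*

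Three choices of triples should be noted.

First, let $1<\alpha<2$, $n=2w$ and $k=\lceil2w^{2-\alpha}\rceil$. Then learning fails at $n=\Theta(k^{1/(2-\alpha)})$. This matches part (ii) of the Main Theorem up to logarithmic factors.

Second, let $\alpha=2$, $n=2w$ and $k=\lceil\log^2w\rceil$. Then DBGs are learned with quadratically many mistakes, but NDBGs still force a constant error rate at $n=2^{\Omega(\sqrt k)}$. So the threshold 2 cannot be raised.

Third, let $k\le w\le k^{O(1)}$ and $kw^{\alpha-1}\ge2w$. Then we may take $n=\Theta(kw^{\alpha-1})$, which matches part (i).

*Proof of Theorem 4.* For each triple put $S=\lfloor2^{k/20}\rfloor$. Pass to a subsequence, whose members we call *levels*, in which $n\le S$ and each $k$ exceeds the $S$ of the previous level. We choose the oracles at random. Each level will fail with probability $O(S^{-3})$, so along a sparse enough subsequence some choice succeeds at every level.

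**The natives.** At each level, for each *index* $i\in\{0,1\}^k$, choose a random *password* $\pi_i\in\{0,1\}^k$ and a random *table* $\tau_i:\{0,1\}^w\to\{0,1\}^w$. Put $O(i,\pi_i,p)=\tau_i(p)$, and let $O$ answer $\bot$ to every other query.

Native $i$ guesses a string $p$ of $w$ bits, gives the $w$ bits of $\tau_i(p)$ from knowledge, and then starts again. He has the program length, memory and time required in (ii).

Call $p$ *public* if some program shorter than $w/2$, run for $S$ steps, asks a query of this level whose last component is $p$. There are at most $2^{w/2+1}S$ public strings. Table values at the other strings are *private*. These runs cannot reach a higher level, and they inspect no private value. So the private values remain independent and uniform given the lower levels, the passwords, the public strings and the table values at public strings.

**The second oracle.** For each $t$ there is at most one level with $k\le t\le S$. Consider the following experiment.

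*Mark* each index of that level independently with probability $\lambda=2^{-n}$. Redraw at random the private values of every unmarked table. (If there is no such level, leave $O$ unchanged.) Then with probability $1/2$ output $t$ random bits. Otherwise choose a program $z$ with probability $2^{-2|z|-1}$, and output the string which it generates in time $t$ with the altered oracle.

Let $W(x)$ be the probability that the output begins with $x$; we suppress its dependence on $t$. Choose independent thresholds $\theta(t,x)$ uniformly from $[1/3,2/3]$. For $|x|<t$, let
$$O^*(1^t,x)=1\quad\text{if and only if}\quad W(x1)/W(x)>\theta(t,x).$$

**Proof of (i).** The learner answers $O^*(1^t,x)$. Each mistake multiplies $W$ of the observed string by at most $2/3$. So the learner makes $O(\log(1/W(y)))$ mistakes on the string $y$ generated by $z$. If no level is altered, or if $|z|<w/2$, then redrawing does not affect the run of $z$, and $W(y)\ge2^{-2|z|-2}$.

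For longer programs, say that $z$ *opens* a table if it supplies its password within $S$ steps. A query to an unopened table succeeds with conditional probability at most $2^{1-k}$. So $z$ opens $m$ or more tables with probability at most $(2^{1-k}S)^m\le2^{-km/2}$. Summing over $z$, we find that except with probability $2^{1-k/2}$, no program $z$ opens more than $4|z|/k+1$ tables.

If all the opened tables are marked, the run of $z$ is unchanged. Thus for $|z|\ge w/2\ge k/2$,
$$\log\frac1{W(y)}\ \le\ 2|z|+2+\frac{6n|z|}k\ \le\ 2|z|+2+6|z|w^{\alpha-1}=O(|z|^\alpha).$$

**Proof of (ii).** Fix a level. Call a deterministic circuit *small* if its size is at most $S/n$. There are at most $2^{S^2}$ small circuits. In $n$ rounds a small circuit asks at most $S$ queries, each of length at most $S$.

Call a small circuit *successful* if it averages fewer than $n/16$ mistakes against a uniformly chosen native. At all sufficiently high levels, an efficient learner violating (ii) would give a successful circuit once its coins were fixed. So it is enough to show that a successful circuit exists with probability $O(S^{-3})$.

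We use the standard device of testing circuits on many independent instances (cf. Impagliazzo, 2011). Put
$$u=S^4,\qquad \eta=S^{-7}.$$
Independently of the oracles, draw $u$ uniform indices, which we call *hidden*, and a sequence of guesses for each. The indices are distinct except with probability at most $S^{-12}$. Every circuit now has $u$ *real runs*, one against each hidden native. If there is a successful circuit, let $A$ be the first one. We establish four facts, each of which fails with probability $O(S^{-3})$.

*Fact 1. If $A$ exists, at least $u/3$ of its real runs have fewer than $n/8$ mistakes.*

Given the oracles, the runs are independent. By Markov's inequality each has this property with probability at least $1/2$. Hoeffding's inequality gives the fact.

For a query $(1^t,x)$ with $k\le t\le S$, define the *influence* of an index to be the conditional probability that it is marked, given that the output of the experiment begins with $x$.

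*Fact 2. If $A$ exists, then in its real run against any hidden native $i$, no query to $O$ names another hidden index, and the other hidden indices have total influence at most $\eta$ on each query to $O^*$.*

The program in the experiment names at most $S$ indices. Given its whole run, each other index is still marked with probability $\lambda$. So the influences on one query sum to at most $S+\lambda2^k\le S+1$.

Fix the oracles and one real run. Give each index a weight equal to the sum of its influences on the run's queries, plus the number of queries to $O$ which name it. The total weight is at most $2S^2$. The other hidden indices are independent of this run, so their expected total weight is at most $2S^2u2^{-k}\le2S^{-14}$. It exceeds $\eta$ with probability at most $2S^{-7}$. A union bound over the $u$ runs gives the fact.

Call a query $(1^t,x)$ *critical* if $|W(x1)/W(x)-\theta(t,x)|\le2\eta$.

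*Fact 3. For every small circuit, the real runs contain fewer than $S^2$ distinct critical queries.*

Fix the circuit, $O$, the hidden indices and the guesses. Reveal each threshold when it is first needed. There are at most $S^5$ queries, and each new one is critical with conditional probability at most $12\eta$. So $S^2$ of them are critical with probability at most $(12\eta S^5)^{S^2}\le4^{-S^2}$. Now sum over the small circuits.

For the last fact we simulate the oracles without using the hidden private values. Let $W_0(x)$ be the probability that the output of the experiment begins with $x$ and no hidden index is marked. For a hidden index $i$, let $W_i(x)$ be the probability that the output begins with $x$ and $i$ is the only hidden index marked.

A *patch* is a list of fewer than $S^2$ queries to $O^*$, each of length at most $S$, with an answer for each. Given a circuit and a patch, the *simulated run* against native $i$ uses the same native's string as the real run. Queries are answered as follows.

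1. A query in the patch receives its listed answer.
2. Any other query $(1^t,x)$ with $t\ge k$ is answered using $W_0$ in place of $W$.
3. A query to $O$ which names a hidden index receives $\bot$.
4. All remaining queries are answered truthfully.

None of these answers depends on a hidden private value. Call the simulated run against native $i$ *lucky* if at least one of the following occurs:

(L1) one of the guessed strings $p$ is public, or two of them coincide;

(L2) the circuit makes fewer than $n/8$ mistakes;

(L3) some query to $O$ names $i$;

(L4) some query $(1^t,x)$ with $t\ge k$ has $W_i(x)>\eta W_0(x)$.

*Fact 4. For every small circuit and every patch, fewer than $u/3$ of the simulated runs are lucky.*

Fix the circuit, the patch and distinct hidden indices. Condition on everything except the guesses and the hidden private values. Whether run $i$ is lucky now depends only on its own guesses and on $\tau_i$. So these $u$ events are independent.

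Event (L1) has probability at most $2nS2^{-w/2}+n^22^{-w}=o(1)$. Given that it does not occur, the native's $n/2$ known bits are independent and uniform, so (L2) has probability at most $e^{-n/16}$. Under the same condition the distribution of the simulated run does not depend on $i$. A run names at most $S$ indices, so the conditional probabilities of (L3) sum to at most $S$ over all hidden $i$.

For (L4), observe that averaging over the private values of $\tau_i$ is the same as redrawing them. Hence, for each fixed query,
$$\mathbb E\,W_i(x)=\frac\lambda{1-\lambda}W_0(x).$$
By Markov's inequality, the query satisfies (L4) with probability at most $2\lambda/\eta$. Once the guesses are fixed, the native has at most $2^{n/2}$ possible strings, so the simulated run has at most $2^{n/2}S$ possible queries. Thus (L4) has probability at most $2^{1-n/2}S^8$. This is $o(1)$, because $S^8\le2^{0.4k}\le2^{0.2n}$.

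The expected number of lucky runs is therefore $o(u)$. By Hoeffding's inequality there are $u/3$ or more with probability at most $e^{-u/8}$. There are only $2^{O(S^3)}$ pairs of a circuit and a patch, and $u=S^4$. This gives the fact.

Now suppose that $A$ exists and all four facts hold. By Fact 3, the critical queries in the real runs of $A$, with their true answers, form a patch. We show, by induction on the queries, that with this patch a simulated run which is not lucky coincides with the real run.

Suppose that the two runs against native $i$ agree so far, so that they ask the same next query. If it is a query to $O$, it names no hidden index, by Fact 2 and (L3), and so it is answered truthfully. A critical query is answered truthfully by the patch, and a query with $t<k$ is always answered truthfully. For any other query to $O^*$, Fact 2 and (L4) give
$$W(x)\le W_0(x)+W_i(x)+\eta W(x)\le W_0(x)+2\eta W(x).$$
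So, given that the output begins with $x$, no hidden index is marked with probability at least $1-2\eta$. It follows that $W(x1)/W(x)$ and $W_0(x1)/W_0(x)$ differ by at most $2\eta$. The query is not critical, so both ratios lie on the same side of the threshold, and the answers agree.

By (L2), every real run with fewer than $n/8$ mistakes must therefore have a lucky simulation. This makes Facts 1 and 4 contradictory. Hence a successful circuit exists with probability $O(S^{-3})$. QED

## 7. Conclusion

We have reduced the efficient prediction of non-deterministic strings to that of deterministic ones. The reduction is not a practical algorithm, and its hypothesis fails if one-way functions secure against circuits exist. Read in the other direction, it says that any worst-case obstacle to predicting random sources is already an obstacle to predicting deterministic ones, and it says how large an obstacle. Three points emerge.

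*For a nearly optimal learner, guessing costs nothing.* A linear mistake bound for deterministic programs carries over to all randomized programs, with the same constant.

*For a weaker learner, the cost depends on the native's memory.* The number of rounds is about $k(k+w)^{\alpha-1}$. So any polynomial mistake bound suffices for natives whose memory is polynomial in their program length.

*For natives who remember everything, the dividing line is quadratic.* Below it, polynomially many rounds suffice. At it, no black-box reduction exists, and in this sense Koppel's problem is indeed much harder than the deterministic one.

Our results have two limitations. Theorem 2 shows that a small forecaster exists but does not say how to find it. And in Theorem 4 the generators cannot call $O^*$, so it does not rule out a reduction which builds the given learner into the strings to be predicted. We close with the corresponding questions.

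**Problem:** Does the Main Theorem hold for uniform learners? Can a reduction whose generators run the learner pass the exponent 2?
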